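\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\fac}{fac}
\DeclareMathOperator{\Ent}{Ent}

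\title{Volumes of Perspective Relaxations for Convex Multivariate
Functions on a Triangulated Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In MINLO (mixed-integer nonlinear optimization), the disjunction between the
origin and the graph of a convex function $f$ on a $d$-polytope $Q$ can be
relaxed by triangulating $Q$ and using one perspective relaxation per simplex.
We ask what fraction of the volume of the untriangulated relaxation is left by
the best triangulation with at most $N$ simplices (new vertices allowed), in
the worst case over all continuous convex $f$. For every $d$-polytope with $m$
facets and every $N\ge (Cm)^{3d}$, we prove that this fraction is
$d\,\sigma(Q)^{-2}N^{-2/d}$, up to absolute constant factors. Here $C$ is an
absolute constant, and $\sigma(Q)$ is an explicit affine invariant built from
the universal barrier of $Q$. The coefficient $d\,\sigma(Q)^{-2}$ has order $d$
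when $m=O(d)$, and its largest possible order is $d^2$. On a simplex, the upper
bound holds for all $N$, so $(Cd/\epsilon)^{d/2}$ simplices suffice to leave a
fraction at most $\epsilon$. In contrast, for fixed $\epsilon<1/4$, simplicial
branching can require $d^{(1-2\epsilon-o(1))d}$ simplices.
\end{abstract}

\section{Introduction}

Suppose that an indicator variable switches a vector $\bx\in\R^d$ between the
origin and a polytope $Q$, and that a variable $y$ captures a convex function
$f(\bx)$. The tightest convex relaxation of this structure is the perspective
relaxation (see \cite{GL10}). Following the proposal of \cite{LM94} to compare
relaxations by volume, \cite{LSS22} analyzed it for $d=1$. Xu and Lee treated
the cases in which $Q$ is a simplex \cite{XL22} or a box \cite{XL24}, with
detailed results for powers and exponentials of linear forms.

In \cite{XL22}, the simplex is meant as a building block. That paper ends by
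proposing to triangulate a general polytope, with one indicator variable and
one perspective relaxation for each simplex, and it leaves the analysis of this
model open. Triangulations play the same role in piecewise-linear modeling
\cite{VAN10} and in simplicial branch-and-bound \cite{HT96}. The modeler
chooses the triangulation and pays for every simplex. So the basic question is
how much volume can be removed with $N$ simplices.

For fixed $d$, the rate $N^{-2/d}$ is well known. It appears in interpolation
of smooth functions \cite{CSX07} and in approximation of smooth convex bodies
\cite{Bor00}. For arbitrary convex bodies, it follows from work on random
polytopes \cite{BL88,Bar89}, with constants depending on the dimension. Sharper
information exists in special cases; see \cite{BHH26} for the product of two
variables, and \cite{GHK26} for the cost of requiring simplicial facets when
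approximating a ball. But the constants matter here: losing a factor $A$ in
volume means using $A^{d/2}$ times as many simplices.

In what follows, we determine the worst-case trade-off over all convex
functions, for every polytope, once $N$ exceeds an explicit threshold. Our
upper and lower bounds differ by a factor that is independent of $d$, $N$ and
$Q$.

\medskip\noindent{\bf Organization and contributions.}
We first define our sets and state the main result, Theorem \ref{thm:main}. In
Section \ref{sec:vol}, we express the volumes as interpolation errors. In
Section \ref{sec:caps}, we prove two estimates for arbitrary convex bodies,
with explicit dependence on the dimension: one for the volume near the
boundary, and one for the number of facets of a random polytope. In Section
\ref{sec:compare}, we prove Theorem \ref{thm:main}, evaluate it for natural
classes of domains, and give a lower bound for simplicial branching. In Section
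\ref{sec:conc}, we list what remains open.

\medskip\noindent{\bf Notation.}
Vectors and matrices are in boldface. The letters $c$ and $C$ denote positive
\emph{absolute} constants, whose values may change at each occurrence. A
\emph{dissection} of a $d$-polytope $Q\subset\R^d$ is a finite set of
$d$-simplices with disjoint interiors and union $Q$. It is a
\emph{triangulation} if any two of the simplices meet in a common (possibly
empty) face. Vertices may be placed anywhere in $Q$.

A convex body is a compact convex set with nonempty interior. For a convex body
$K\subset\R^n$ and $\bx\in\inte K$, the polar of $K$ at $\bx$ is
\[
K^{\bx}:=\{\bth\in\R^n ~:~ \bth^\top(\bx'-\bx)\le1 \text{ for all }\bx'\in K\}.
\]
The function $\log\vol(K^{\bx})$ is, up to scaling, the universal barrier of
\cite{NN94}. We define
\[
s_K(\bx):=\frac1{n!\,\vol(K^{\bx})},\qquad
g_K(\bx):=\left(\frac{s_K(\bx)}{\vol(K)}\right)^{\frac1{n+1}},\qquad
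\sigma(K):=\frac1{\vol(K)}\int_K g_K(\bx)\,d\bx,
\]
with $s_K:=0$ on the boundary of $K$. The function $s_K$ increases when $K$ is
enlarged, and it transforms like a volume under invertible affine maps. So
$\sigma(K)$ is an affine invariant.

\medskip
Let $Q\subset\R^d_{\ge0}\setminus\{\mathbf 0\}$ be a $d$-polytope, and let $f$
be continuous and convex on $Q$. Let $\mu_Q$ be the least concave majorant of
$f$ on $Q$; it is piecewise linear, and it is affine when $Q$ is a simplex. As
in \cite{XL22,XL24}, the \emph{perspective relaxation} is
\[
P(f,Q):=\cl\{(\bx,y,z)~:~z\mu_Q(\bx/z)\ge y\ge zf(\bx/z),~\bx\in z\cdot Q,~1\ge z>0\}.
\]
For a dissection $\cJ$ of $Q$ and a non-affine $f$, we define
\[
U(f,\cJ):=\bigcup_{J\in\cJ}P(f,J),\qquad
r(f,\cJ):=\frac{\vol(U(f,\cJ))}{\vol(P(f,Q))}.
\]
The set $U(f,\cJ)$ is what remains of the extended perspective relaxation of
\cite[Sec.~5]{XL22}, in the aggregated variables $(\bx,y,z)$, when at most one
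indicator variable may be nonzero. Its convex hull is $P(f,Q)$, and
$1-r(f,\cJ)$ is the cut-off ratio gained by enforcing the choice of a simplex.
Our quantity of interest is
\[
\rho(Q,N):=\sup_f\,\inf\{r(f,\cJ)~:~\cJ\text{ is a triangulation of }Q,~|\cJ|\le N\},
\]
where $f$ ranges over the non-affine continuous convex functions on $Q$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for every $d\ge1$, every
$d$-polytope $Q$ with $m$ facets, and every $N\ge(Cm)^{3d}$,
\[
c\,\frac{d}{\sigma(Q)^2}\,N^{-2/d}~\le~\rho(Q,N)~\le~
C\,\frac{d}{\sigma(Q)^2}\,N^{-2/d}.
\]
If $Q$ is a simplex, then the upper bound holds for all $N\ge1$, and the lower
bound holds for all $N\ge d^d$.
\end{theorem}

Some comments on Theorem \ref{thm:main}:
\begin{itemize}
\item No smoothness or Lipschitz condition is placed on $f$, and the threshold
on $N$ does not depend on $f$.
\item The single function $f=-g_Q$ gives the lower bound throughout the stated
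range.
\item We have $1\le\sigma(Q)^{-2}\le C\min\{d,(m/d)^4\}$. So the coefficient of
$N^{-2/d}$ has order $d$ for simplices, boxes, and all polytopes with $O(d)$
facets. It has order $d^2$ for polytopes that fill half of a ball (see Section
\ref{subsec:domains}).
\end{itemize}

\begin{example}
Let $Q$ be a unit cube and $f(\bx):=\|\bx\|_2^2$. The usual construction
divides $Q$ into $k^d$ equal cubes and applies Kuhn's triangulation to each, so
$N=k^dd!$. On a cube of side $1/k$, the function $f$ agrees at the vertices
with an affine function that exceeds it by $d/(6k^2)$ on average. Therefore
$r(f,\cJ)=k^{-2}\ge(d/\mathrm e)^2N^{-2/d}$. In the range of Theorem
\ref{thm:main}, this is worse, by a factor of order $d$, than what can be
achieved for every convex function.
\end{example}

\section{Volumes of relaxations}\label{sec:vol}

Given a dissection $\cJ$ of $Q$ and a function $\varphi$ on $Q$, we let
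$I_\cJ\varphi$ be the function that, on the interior of each $J\in\cJ$, is the
affine interpolant of $\varphi$ at the vertices of $J$.

\begin{lemma}\label{lem:volume}
Suppose that $f$ is continuous, convex and non-affine on $Q$. Then
\[
r(f,\cJ)=\frac{\int_Q(I_\cJ f-f)\,d\bx}{\int_Q(\mu_Q-f)\,d\bx}\le1.
\]
Moreover, if $\varphi:=\mu_Q-f+b$ for a constant $b$, then
$I_\cJ f-f\le\varphi-I_\cJ\varphi$.
\end{lemma}

\begin{proof}
The set $P(f,Q)$ is a pyramid of height one in $\R^{d+2}$, so its volume is
$\frac1{d+2}\int_Q(\mu_Q-f)\,d\bx$ (see \cite[Thm.~2.1]{XL24}). The same
formula applies to each $P(f,J)$, and these sets have disjoint interiors. This
gives the equation. Both inequalities follow from
$I_\cJ f\le I_\cJ\mu_Q\le\mu_Q$.
\end{proof}

In particular, $\rho(Q,N)$ is an affine invariant of $Q$, so we may always
assume that $\vol(Q)=1$.

\begin{remark}
Suppose that $f$ is continuous and convex on $\conv(Q\cup\{\mathbf0\})$, with
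$f(\mathbf0)=0$. By \cite[Sec.~2]{XL22}, the volume of the na\"ive relaxation
on $J$ exceeds $\vol(P(f,J))$ by $\int_J\int_0^1z^d(zf(\bx)-f(z\bx))\,dz\,d\bx$.
The sum of these amounts over $J\in\cJ$ does not depend on $\cJ$. So minimizing
the total volume of the na\"ive relaxations is the same problem as minimizing
$r(f,\cJ)$.
\end{remark}

\section{Caps and random polytopes}\label{sec:caps}

Our triangulations will come from convex hulls of random points. We follow the
general scheme of B\'ar\'any and Larman \cite{BL88,Bar89}, who relate a random
polytope to the part of the body that is covered by small caps. To control the
dimension, we replace their cap coverings by double counting over pairs
$(\bx,\bth)$ with $\bth\in K^{\bx}$. The idea of pairing caps with polar
regions through volume-product inequalities appears in \cite{NNR20,AFM24}, and
the superlevel sets of $s_K$ are the Santal\'o regions of \cite{MW98}.

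\subsection{Known results}

We use the Brunn--Minkowski inequality and the following facts, in which
$K\subset\R^n$ is a convex body.
\begin{enumerate}
\item[(F1)] There is $\bp\in\inte K$ with $\vol(K)\vol(K^{\bp})\le(2\pi)^n/n!$.
This follows from the Blaschke--Santal\'o inequality (see
\cite[Ch.~1]{BGVV14}).
\item[(F2)] If $K=-K$, then $\vol(K)\vol(K^{\mathbf0})\ge\pi^n/n!$. This is the
Bourgain--Milman inequality, with the constant of \cite{Kup08}.
\item[(F3)] If $\mathbf0\in K$, then $\vol(\conv(K\cup-K))\le2^n\vol(K)$
\cite{RS58}.
\item[(F4)] If $q$ is a log-concave probability density on $\R^n$ with
covariance matrix $\bS$, then $c^n\le(\sup q)\sqrt{\det\bS}\le C^n$. The lower
bound is classical. The upper bound is the solution of the slicing problem by
Klartag and Lehec \cite{KL25}, which uses a bound of Guan; see
\cite[Ch.~2]{BGVV14} for the passage from bodies to densities.
\item[(F5)] If a real random variable $\xi$ has a log-concave density, then
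$(\E\xi^2)^{1/2}\le C\,\E|\xi|$ (see \cite[Ch.~2]{BGVV14}).
\item[(F6)] If $k\ge1$ points are drawn independently from a density on $\R^n$
that is symmetric about $\bx$, then their convex hull misses $\bx$ with
probability $2^{1-k}\sum_{j=0}^{n-1}\binom{k-1}j$ \cite{Wen62}.
\end{enumerate}
We also need two standard properties of concave functions.

\begin{lemma}\label{lem:concave}
Suppose that $\vol(K)=1$, and that $\varphi\ge0$ is continuous and concave on
$K$, with integral $M>0$. Then $\varphi\le(n+1)M$, and
$\vol\{\varphi\le a\}\le a/M$ for all $a>0$.
\end{lemma}

\begin{proof}
The region under the graph of $\varphi$ contains a pyramid over $K$ of height
$\max\varphi$, which gives the first claim. By the Brunn--Minkowski inequality,
$G(t):=\vol\{\varphi>t\}$ is log-concave, and $G(0)=1$. The second claim is
trivial if $G(a)\in\{0,1\}$, so write $G(a)=\mathrm e^{-b}$ with $b>0$. Then
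$G(t)\le\mathrm e^{-bt/a}$ for $t\ge a$. Hence
$M\le a+a\mathrm e^{-b}/b\le a/(1-\mathrm e^{-b})$, as required.
\end{proof}

\subsection{The barrier function}

For each convex body $K$, we fix a point $\bp$ as in (F1), and we call
$\frac12(\bp+K)$ the \emph{core} of $K$. It has volume $2^{-n}\vol(K)$.

\begin{lemma}\label{lem:barrier}
Suppose that $K\subset\R^n$ is a convex body and $\bx\in\inte K$.
\begin{enumerate}
\item[(a)] We have $\vol(K\cap(2\bx-K))\ge s_K(\bx)$. Hence $g_K\le1$, and
every halfspace containing $\bx$ meets $K$ in volume at least $s_K(\bx)/2$.
\item[(b)] If $\bx$ is in the core of $K$, then
$s_K(\bx)\ge(4\pi)^{-n}\vol(K)$.
\item[(c)] Let $\bv\in K$, and let $Y:=1-\bth^\top(\bv-\bx)\ge0$, where $\bth$
is uniformly distributed on $K^{\bx}$. Then
\[
g_K(\bv)\le g_K(\bx)\left(\E\,Y^{-(n+1)}\right)^{-\frac1{n+1}}.
\]
\item[(d)] The function $g_K$ is continuous and concave on $K$.
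\end{enumerate}
\end{lemma}

\begin{proof}
(a) The symmetric body $(K-\bx)\cap(\bx-K)$ has polar
$\conv(K^{\bx}\cup-K^{\bx})$. By (F2) and (F3), its volume is at least
$(\pi/2)^ns_K(\bx)$.

(b) Write $\bx=\frac12(\bp+\bx')$ with $\bx'\in K$. Because
$\frac12(K+\bx')\subset K$, we have $s_K(\bx)\ge2^{-n}s_K(\bp)$. Now apply
(F1).

(c) The claim is trivial if $\bv$ is on the boundary. Otherwise, the map
$\bth\mapsto\bth/(1-\bth^\top(\bv-\bx))$ is a bijection from $K^{\bx}$ to
$K^{\bv}$, with Jacobian determinant $(1-\bth^\top(\bv-\bx))^{-(n+1)}$. So the
claim holds with equality.

(d) Continuity on $\inte K$ is clear. The set $K^{\bx}$ contains a fixed ball
about the origin and a vector of length $1/\mathrm{dist}(\bx,\partial K)$, so
$g_K$ tends to $0$ at the boundary. By (c) and the power-mean inequality,
$g_K(\bv)\le g_K(\bx)\,\E Y$. The right-hand side is affine in $\bv$ and equals
$g_K(\bx)$ at $\bv=\bx$. Thus $g_K$ is concave.
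\end{proof}

On the standard $n$-simplex, with barycentric coordinates
$\beta_0,\dots,\beta_n$, the polar at $\bx$ has vertices $\mathbf1/\beta_0$ and
$-\mathbf e_j/\beta_j$ for $j=1,\dots,n$. Its volume is
$1/(n!\prod_j\beta_j)$. So for every $n$-simplex $J$,
\begin{equation}\label{eq:simplex}
s_J(\bx)=n!\,\vol(J)\prod_{j=0}^n\beta_j .
\end{equation}

\begin{lemma}\label{lem:dissection}
Suppose that $\cJ$ is a dissection of an $n$-polytope of volume one. Then for
all $v>0$,
\[
\sum_{J\in\cJ}\vol\{\bx\in J:s_J(\bx)\le v\}\le C^n(|\cJ|\,v)^{9/10}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:simplex}, Dirichlet's integral and Stirling's formula,
\[
\int_Js_J^{-9/10}\,d\bx=(n!\vol(J))^{1/10}\,
\frac{\Gamma(1/10)^{n+1}}{\Gamma((n+1)/10)}\le C^n\vol(J)^{1/10}.
\]
Also $\sum_J\vol(J)^{1/10}\le|\cJ|^{9/10}$. The result follows from Markov's
inequality.
\end{proof}

\subsection{The volume near the boundary}

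For the remainder of Section \ref{sec:caps}, $K\subset\R^n$ is a convex body of
volume one. We define
\begin{align*}
W_K(v)&:=\vol\{\bx\in K~:~s_K(\bx)\le v\},\\
\cp(\bth)&:=\{\bx\in K~:~\bth^\top\bx\ge\textstyle\max_{\bx'\in K}\bth^\top\bx'-1\},\\
\Theta(v)&:=\{\bth\in\R^n~:~\vol(\cp(\bth))\ge v\}.
\end{align*}
For $\bx\in\inte K$, we have $\bx\in\cp(\bth)$ if and only if
$\bth\in K^{\bx}$.

\begin{lemma}\label{lem:dual}
For $0<v\le1$, we have $n!\vol(\Theta(v))\le2(8\pi)^n\,W_K(2^{n+1}v)/v^2$.
\end{lemma}

\begin{proof}
The set $\Theta:=\Theta(v)$ is bounded and star-shaped about the origin. So
$\Theta':=\Theta\setminus\frac12\Theta$ has at least half of its volume. Let
$\bth\in\Theta'$. Shrinking $\cp(\bth)$ by one half toward a maximizer of
$\bth^\top\bx$ maps it into $\cp(2\bth)$, which has volume less than $v$.
Therefore $v\le\vol(\cp(\bth))\le2^nv$.

By Lemma \ref{lem:barrier}(a), $s_K\le2^{n+1}v$ on $\cp(\bth)$. By Lemma
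\ref{lem:barrier}(b), $s_K\ge s_{\cp(\bth)}\ge(4\pi)^{-n}v$ on its core. Hence
\[
S:=\{\bx\in K~:~(4\pi)^{-n}v\le s_K(\bx)\le2^{n+1}v\}
\]
meets $\cp(\bth)$ in volume at least $2^{-n}v$. By Fubini's theorem,
\[
2^{-n}v\,\vol(\Theta')\le\int_S\vol(K^{\bx})\,d\bx
\le W_K(2^{n+1}v)\,\frac{(4\pi)^n}{n!\,v},
\]
and the result follows.
\end{proof}

For the concave function $g_K$, Lemma \ref{lem:concave} gives
$\vol\{g_K\le t\sigma(K)\}\le t$. The next theorem improves the right-hand side
to $Ct^2$, with an absolute constant. This is why a single average, $\sigma$,
controls approximation at every accuracy.

\begin{theorem}\label{thm:wet}
For all $v>0$, we have $W_K(v)\le C\sigma(K)^{-2}v^{2/(n+1)}$. Moreover,
$\sigma(K)^{-2}\le Cn$.
\end{theorem}

\begin{proof}
Let $D\subset\inte K$ be nonempty, compact and convex, and let
$0<\epsilon\le1$. Put
\[
H:=\bigcup_{\bx\in D}K^{\bx},\qquad K':=(1-\epsilon)K+\epsilon D,\qquad
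S:=\{\bx\in K':s_K(\bx)\le v\}.
\]
We claim that
\begin{equation}\label{eq:claim}
\vol(S)\le(16\pi)^n\,n!\vol(H)\,v^2\epsilon^{-n}.
\end{equation}

Let $\bx=(1-\epsilon)\bx_1+\epsilon\bx_2\in S$, with $\bx_1\in K$ and
$\bx_2\in D$, and put $L:=K^{\bx}$. For $\bx'\in K$, the point
$\bx+\epsilon(\bx'-\bx_2)$ lies in $K$. Therefore
$\epsilon L\subset K^{\bx_2}\subset H$.

Next, let $\bth$ be in the core of $L$. For $\bx'\in\cp(\bth)$ and
$\bth'\in L$,
\[
(\bth'-\bth)^\top(\bx'-\bx)=(\bth')^\top(\bx'-\bx)+\bth^\top(\bx-\bx')\le2.
\]
So $\cp(\bth)\subset\bx+2L^{\bth}$. Applying Lemma \ref{lem:barrier}(b) to $L$,
we obtain
\[
\vol(\cp(\bth))\le\frac{2^n}{n!\,s_L(\bth)}\le\frac{(8\pi)^n}{n!\vol(L)}
=(8\pi)^ns_K(\bx)\le(8\pi)^nv.
\]

Now consider the set of pairs $(\bx,\bth)$ with $\bx\in S\cap\cp(\bth)$ and
$\vol(\cp(\bth))\le(8\pi)^nv$. For each $\bx\in S$, the admissible $\bth$
include the core of $K^{\bx}$, so they have volume at least $2^{-n}/(n!\,v)$.
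Every admissible $\bth$ lies in $H/\epsilon$, and the corresponding $\bx$ have
volume at most $(8\pi)^nv$. Fubini's theorem gives \eqref{eq:claim}.

For the first assertion, write $\sigma:=\sigma(K)$ and take
$D:=\{g_K\ge\sigma/2\}$. By Lemma \ref{lem:concave}, $\vol(D)\ge1/2$. The
Brunn--Minkowski inequality then gives
$\vol(K')\ge2^{-\epsilon}\ge1-\epsilon$. By Lemma \ref{lem:barrier}(a), we have
$H\subset\Theta(\frac12(\sigma/2)^{n+1})$. So Lemma \ref{lem:dual}, with
$W_K\le1$, gives $n!\vol(H)\le(32\pi/\sigma^2)^{n+1}$. Choose
\[
\epsilon:=512\pi^2\sigma^{-2}v^{2/(n+1)}.
\]
If $\epsilon\le1$, then \eqref{eq:claim} gives $\vol(S)\le\epsilon$, and so
$W_K(v)\le2\epsilon$. If $\epsilon>1$, then this bound is trivial.

For the second assertion, take $D:=\{\bp\}$, with $\bp$ as in (F1). Then
$n!\vol(H)\le(2\pi)^n$ and $\vol(K')\ge1-n\epsilon$. With
$\epsilon:=32\pi^2v^{2/(n+1)}$, the same argument gives
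$W_K(v)\le(n+1)\epsilon$. That is, $\vol\{g_K\le t\}\le32\pi^2(n+1)t^2$. So
$g_K\ge c/\sqrt n$ on half of $K$, and the result follows.
\end{proof}

\subsection{Random polytopes}

We write $\fac(R)$ for the number of facets of a polytope $R\subset\R^n$, with
$\fac(R):=0$ if $\dim R<n$.

\begin{theorem}\label{thm:random}
Suppose that $n\ge2$, $0<a\le1$, and $W_K(v)\le Bv^a$ for all $v>0$. Suppose
that $\varphi\ge1/2$ is a continuous concave function on $K$ with integral one.
Let $R$ be the convex hull of a Poisson process on $K$ with intensity
$\lambda\varphi$, where $\lambda>0$.
\begin{enumerate}
\item[(a)] If $\varphi\equiv1$, then
$\E\vol(K\setminus R)\le B\,(8n/\lambda)^a$.
\item[(b)] We have $\E\fac(R)\le C^n\sqrt{n!}\,B\,\lambda^{1-a}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The probability in (F6) is at most
$2^{1-k}\,2^{n-1}(3/2)^{k-1}\le2^n(3/4)^k$, and the last bound also holds for
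$k=0$. By Lemma \ref{lem:barrier}(a), the number of sample points in
$K\cap(2\bx-K)$ is Poisson with mean at least $\lambda s_K(\bx)$. Therefore
\[
\Pr(\bx\notin R)\le\min\{1,\,2^n\mathrm e^{-\lambda s_K(\bx)/4}\}
=\Pr\big(s_K(\bx)\le4(n\log2+\xi)/\lambda\big),
\]
where $\xi$ is exponential with mean one. Integrating over $\bx$ gives
$\E\vol(K\setminus R)\le\E\,W_K(4(n\log2+\xi)/\lambda)$. Now apply the
hypothesis and Jensen's inequality.

(b) For a unit vector $\bu$ and $t$ between $0$ and the width of $K$ in
direction $\bu$, consider the section of $K$ by the hyperplane
$\bu^\top\bx=\max_{\bx'\in K}\bu^\top\bx'-t$. Let $A=A(\bu,t)$ be the integral
of $\varphi$ over this section, and let $V=V(\bu,t):=\int_0^tA(\bu,t')\,dt'$.
Let $\Delta$ be $(n-1)!$ times the $(n-1)$-volume of the simplex spanned by $n$
independent points with density $\varphi/A$ on the section. The Mecke and
Blaschke--Petkantschin formulae (see \cite[Chs.~3 and 7]{SW08}) give the
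standard bound
\[
\E\fac(R)\le\frac{\lambda^n}{n!}\int_{S^{n-1}}\int
\mathrm e^{-\lambda V}A^n\,\E\Delta~dt\,d\bu .
\]

The variable $\Delta$ is the absolute value of a determinant with $n$
independent rows $(1,\bx^\top)$, where $\bx$ is written in orthonormal
coordinates on the section. Expanding the square gives
$\E\Delta^2=n!\det\bS$, where $\bS$ is the covariance matrix of the density
$\varphi/A$. This density is log-concave, and its supremum is at least
$1/(2A)$. So (F4) gives $\E\Delta\le C^n\sqrt{n!}\,A$.

Shrinking the section toward a maximizer of $\bu^\top\bx$, and using the
concavity of $\varphi$, we get $A(\bu,\tau t)\ge\tau^nA(\bu,t)$ for
$0<\tau\le1$. Hence $A\le(n+1)V/t$. We change variables from $t$ to
$v=V(\bu,t)$, so that $dv=A\,dt$, and obtain
\[
\E\fac(R)\le\frac{C^n(n+1)^n\lambda^n}{\sqrt{n!}}
\int_0^1\mathrm e^{-\lambda v}v^n\int_{S^{n-1}}t(\bu,v)^{-n}\,d\bu\,dv .
\]
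By Lemma \ref{lem:concave}, $\varphi\le n+1$, so $\bu/t(\bu,v)$ lies in the
star-shaped set $\Theta(v/(n+1))$. By polar coordinates and Lemma
\ref{lem:dual},
\[
\int_{S^{n-1}}t(\bu,v)^{-n}\,d\bu\le n\vol\big(\Theta(v/(n+1))\big)
\le\frac{C^nB\,v^{a-2}}{n!}.
\]
Because $(n+1)^n\le\mathrm e^nn!$, we conclude that
$\E\fac(R)\le C^nB\lambda^{1-a}\,\Gamma(n+a-1)/\sqrt{n!}$. Finally,
$\Gamma(n+a-1)\le n!$.
\end{proof}

Take $\varphi\equiv1$ and $\lambda=\kappa^{(n+1)/2}$, with $\kappa>0$. By
Theorem \ref{thm:wet}, we may use $a=2/(n+1)$ and $B=C\sigma(K)^{-2}$, which is
at most $Cn$. Theorem \ref{thm:random} then gives
\begin{equation}\label{eq:random}
\E\vol(K\setminus R)\le\frac{C}{\sigma(K)^2\kappa},\qquad
\E\fac(R)\le(Cn\kappa)^{(n-1)/2}.
\end{equation}
Applying Markov's inequality, we obtain the following approximation result.

\begin{cor}
Suppose that $n\ge2$ and $0<\epsilon<1$. Then every convex body
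$K\subset\R^n$ contains a simplicial polytope of volume at least
$(1-\epsilon)\vol(K)$ with at most
$\big(Cn/(\sigma(K)^2\epsilon)\big)^{(n-1)/2}$ facets.
\end{cor}

\section{Comparing triangulated and untriangulated relaxations}\label{sec:compare}

Throughout this section, $Q$ is a $d$-polytope with $\vol(Q)=1$.

\subsection{The upper bound}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_1\ge1$ with the following property. Suppose
that $Q$ has a triangulation $\cJ_0$ with $T$ simplices, and that
$N\ge(C_1d)^{d/2}\,T^{5/2}$. Then
$\rho(Q,N)\le Cd\,\sigma(Q)^{-2}N^{-2/d}$.
\end{theorem}

\begin{proof}
Scale $f$ so that $\int_Q(\mu_Q-f)\,d\bx=1/2$, and define
\[
\varphi:=\mu_Q-f+\tfrac12,\qquad
K:=\{(\bx,y)~:~\bx\in Q,~0\le y\le\varphi(\bx)\}.
\]
Then $\varphi\ge1/2$ is concave with integral one, and $K\subset\R^{d+1}$ is a
convex body of volume one. Put $\kappa:=N^{2/d}/(C_1d)$, so that
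$\kappa\ge T^{5/d}\ge1$. Let $R$ be the convex hull of a Poisson process on $K$
with constant intensity $\lambda:=\kappa^{(d+2)/2}$, and let $Q_1$ be the
projection of $R$ to $\R^d$.

\smallskip\noindent\emph{Step 1: $\sigma(K)\ge\sigma(Q)/24$.}
The body $K$ contains the prism $Q\times[0,\frac12]$. The polar of the prism at
$(\bx,y)$ is a bipyramid over $Q^{\bx}$, of total height
$1/y+1/(\frac12-y)$. Therefore $s_K(\bx,y)\ge s_Q(\bx)\,y(1-2y)$ on the prism.
Both $s_Q(\bx)$ and $y(1-2y)$ are at most one, so
$g_K(\bx,y)\ge g_Q(\bx)\,y(1-2y)$. Integrating over the prism proves the claim.

\smallskip\noindent\emph{Step 2: choosing the sample.}
Suppose first that $d\ge2$. The projected points form a Poisson process on $Q$
with intensity $\lambda\varphi$. Because $s_Q\ge s_J$ on each $J\in\cJ_0$,
Lemma \ref{lem:dissection} gives $W_Q(v)\le C^dT\,v^{9/10}$. By Theorem
\ref{thm:random}(b), and because $\lambda\le\kappa^d$,
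\[
\E\fac(Q_1)\le(Cd)^{d/2}\,T\,\kappa^{d/10}.
\]
For $d=1$, this holds because $\fac(Q_1)\le2$. By \eqref{eq:random}, Step 1 and
Markov's inequality, with probability at least $1/4$ we have all three of
\begin{equation}\label{eq:sample}
\vol(K\setminus R)\le\frac{C}{\sigma(Q)^2\kappa},\qquad
\fac(R)\le(Cd\kappa)^{d/2},\qquad
\fac(Q_1)\le(Cd)^{d/2}\,T\,\kappa^{d/10}.
\end{equation}

Almost surely, the sample points lie in $\inte K$ and are in general position.
Almost surely, the following also holds:
\begin{itemize}
\item[($*$)] for every nonempty face $F$ of $Q$ and any $k+1$ projected sample
points, the directions of $F$ and the differences of these points span a space
of dimension $\min\{d,\dim F+k\}$.
\end{itemize}
We fix a sample with all of these properties. If $\dim R\le d$, then
\eqref{eq:sample} gives $1\le C/(\sigma(Q)^2\kappa)$, and $\cJ_0$ itself
satisfies the required bound, by Lemma \ref{lem:volume}. So we may assume that
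$R$ and $Q_1$ are full-dimensional simplicial polytopes, with
$Q_1\subset\inte Q$.

\smallskip\noindent\emph{Step 3: the triangulation.}
The upper facets of $R$ project to a triangulation $\cJ_1$ of $Q_1$. By ($*$),
the only projected points on the boundary of $Q_1$ are its vertices. So $\cJ_1$
does not subdivide any proper face of $Q_1$.

To fill the remainder of $Q$, consider the polytope
$\conv\big((Q\times\{0\})\cup(Q_1\times\{1\})\big)$. Its upper facets project
to a face-to-face subdivision of $Q$. One cell is $Q_1$. Every other cell is
$\conv(F\cup G)$, where $F$ and $G$ are proper faces of $Q$ and $Q_1$ whose
directions together span a hyperplane. By ($*$), $\dim F+\dim G=d-1$, so this
cell is the join of $F$ and the simplex $G$. We triangulate it by joining $G$
to the simplices of the triangulation that $\cJ_0$ induces on $F$.

Each face of such a cell is a join of (possibly empty) faces of $F$ and $G$,
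and it is triangulated by the same rule. So these triangulations agree on
common faces, and they do not subdivide the faces of $Q_1$. Together with
$\cJ_1$, they form a triangulation $\cJ$ of $Q$.

Each simplex of $\cJ\setminus\cJ_1$ is determined by a face of a simplex of
$\cJ_0$ and a proper face of $Q_1$. Using \eqref{eq:sample} and
$T^2\le\kappa^{2d/5}$, we get
\[
|\cJ|\le\fac(R)+2^{d+1}T\cdot2^d\fac(Q_1)\le(Cd\kappa)^{d/2}.
\]
The last constant does not depend on $C_1$. We take $C_1$ to be at least this
constant, so that $|\cJ|\le N$.

\smallskip\noindent\emph{Step 4: the volume.}
The vertices of $R$ lie below the graph of $\varphi$. So over $Q_1$, the graph
of $I_\cJ\varphi$ lies above $R$, and the vertical fiber of $K\setminus R$ has
length at least $\varphi-I_\cJ\varphi$. Over $Q\setminus Q_1$, this fiber has
length $\varphi\ge\varphi-I_\cJ\varphi$. By Lemma \ref{lem:volume} and
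\eqref{eq:sample},
\[
r(f,\cJ)\le2\int_Q(\varphi-I_\cJ\varphi)\,d\bx\le2\vol(K\setminus R)
\le\frac{C}{\sigma(Q)^2\kappa},
\]
and the result follows.
\end{proof}

\subsection{The lower bound}

We use Lemma \ref{lem:barrier}(c) to bound from below the error of every affine
interpolant of $g_Q$. Put $k:=d+1$ and $\psi(t):=kt^2/(1+kt)$ for $t\ge0$. The
function $\psi$ is increasing and convex, and
$\psi(t)\le\min\{kt^2,t\}\le2\psi(t)$.

\begin{lemma}\label{lem:means}
Suppose that a random variable $Y\ge0$ has a log-concave density, mean $M$ and
standard deviation $\delta$. Then
$M-(\E Y^{-k})^{-1/k}\ge cM\psi(\delta/M)$.
\end{lemma}

\begin{proof}
By scaling, we may assume that $M=1$. Let $\xi:=1-Y$ and
$\xi_+:=\max\{\xi,0\}$. Then $\E\xi=0$ and $\E|\xi|\le2$. By (F5), we have
$\delta\le C$ and $\E\xi_+^2\ge(\E|\xi|)^2/4\ge c\delta^2$. Let
$k':=\min\{k,1/\delta\}$. Using $Y\le\mathrm e^{-\xi}$, the power-mean
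inequality, and $\mathrm e^t\ge1+t+t_+^2/2$, we get
\[
(\E Y^{-k})^{1/k}\ge(\E\,\mathrm e^{k'\xi})^{1/k'}
\ge\big(1+c(k'\delta)^2\big)^{1/k'}\ge\exp(ck'\delta^2),
\]
where the last step uses $k'\delta\le1$. Because $k'\delta^2\le\delta\le C$, it
follows that $1-(\E Y^{-k})^{-1/k}\ge ck'\delta^2\ge c\psi(\delta)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that $f:=-g_Q$, and that $\cJ$ is a dissection of $Q$ with at most $N$
simplices. Then
\[
r(f,\cJ)\ge c\,\min\left\{\frac{d\,N^{-2/d}}{\sigma(Q)^2},~
\frac{N^{-1/d}}{\sigma(Q)}\right\}.
\]
\end{theorem}

\begin{proof}
Write $g:=g_Q$ and $\sigma:=\sigma(Q)$. By Lemma \ref{lem:barrier}(d), $f$ is
continuous and convex. It vanishes on the boundary of $Q$, so $\mu_Q=0$ and
$r(f,\cJ)=\sigma^{-1}\int_Q(g-I_\cJ g)\,d\bx$.

Let $\bx=\sum_{j=0}^d\beta_j\bv_j$ be an interior point of
$J=\conv\{\bv_0,\dots,\bv_d\}\in\cJ$, with barycentric coordinates $\beta_j$.
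Let $\bth$ be uniformly distributed on $Q^{\bx}$, with covariance matrix $\bS$.
The variable $Y_j:=1-\bth^\top(\bv_j-\bx)$ has a log-concave density. Denote
its mean by $M_j>0$, and its standard deviation by
$\delta_j=\|\bS^{1/2}(\bv_j-\bx)\|_2$. Note that $\sum_j\beta_jM_j=1$. By Lemma
\ref{lem:barrier}(c), Lemma \ref{lem:means} and Jensen's inequality,
\begin{align}
g(\bx)-I_\cJ g(\bx)&\ge g(\bx)\sum_{j=0}^d\beta_j\left(M_j-(\E Y_j^{-k})^{-1/k}\right)\notag\\
&\ge c\,g(\bx)\sum_{j=0}^d\beta_jM_j\,\psi(\delta_j/M_j)
\ge c\,g(\bx)\,\psi\Big(\sum_{j=0}^d\beta_j\delta_j\Big).\label{eq:pointwise}
\end{align}

We have $|\det[\bv_1-\bx,\dots,\bv_d-\bx]|=d!\vol(J)\beta_0$. So Hadamard's
inequality, \eqref{eq:simplex} and the lower bound in (F4) give
\[
\prod_{j=1}^d\beta_j\delta_j\ge s_J(\bx)\sqrt{\det\bS}
\ge c^ds_J(\bx)\vol(Q^{\bx})=\frac{c^d\,s_J(\bx)}{d!\,g(\bx)^{d+1}}.
\]
By the arithmetic-geometric mean inequality, and because $g\le1$,
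\[
\sum_{j=0}^d\beta_j\delta_j\ge c\,s_J(\bx)^{1/d}/g(\bx).
\]

By Lemma \ref{lem:dissection}, $s_J(\bx)\ge c^d/N$ outside a subset of $Q$ of
volume at most $1/4$. By Markov's inequality, $g(\bx)\le4\sigma$ outside
another such subset. At all remaining points, \eqref{eq:pointwise} yields
\[
g(\bx)-I_\cJ g(\bx)\ge c\min\left\{\frac{dN^{-2/d}}{g(\bx)},\,N^{-1/d}\right\}
\ge c\min\left\{\frac{dN^{-2/d}}{\sigma},\,N^{-1/d}\right\}.
\]
These points have volume at least $1/2$, and $g-I_\cJ g\ge0$ elsewhere. The
result follows.
\end{proof}

\subsection{Classes of domains}\label{subsec:domains}

\begin{proposition}\label{prop:sigma}
\begin{enumerate}
\item[(a)] If $Q$ has $m$ facets, then
$1\le\sigma(Q)^{-2}\le C\min\{d,(m/d)^4\}$.
\item[(b)] If $Q$ lies in a ball of volume at most $2\vol(Q)$, then
$\sigma(Q)^{-2}\ge cd$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By Lemma \ref{lem:barrier}(a) and Theorem \ref{thm:wet}, it remains to show
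that $\sigma(Q)\ge c(d/m)^2$. Write the facet inequalities as
$\ell_j(\bx):=b_j-\ba_j^\top\bx\ge0$, scaled so that $\int_Q\ell_j\,d\bx=1$.
For a set $S$ of $d$ indices, let $\bA_S$ be the matrix with columns $\ba_j$,
$j\in S$. If $\bA_S$ is nonsingular, then Jensen's inequality and a change of
variables give
\[
\mathrm e^{-d}\le\int_Q\exp\Big(-\sum_{j\in S}\ell_j(\bx)\Big)d\bx
\le\frac1{|\det\bA_S|}.
\]
The polytope $Q^{\bx}$ is the convex hull of the points $\ba_j/\ell_j(\bx)$. It
is covered by the simplices spanned by the origin and $d$ of these points.
Hence
\[
\frac1{s_Q(\bx)}\le\mathrm e^d\sum_S\prod_{j\in S}\ell_j(\bx)^{-1}
\le\frac{\mathrm e^d}{(d!)^2}\Big(\sum_{j=1}^m\ell_j(\bx)^{-1/2}\Big)^{2d}.
\]
So $g_Q\ge s_Q^{1/d}\ge\mathrm e^{-3}d^2\big(\sum_j\ell_j^{-1/2}\big)^{-2}$.
Lemma \ref{lem:concave} gives $\int_Q\ell_j^{-1/2}d\bx\le2$. By Jensen's
inequality, $\sigma(Q)\ge\mathrm e^{-3}d^2/(2m)^2$.

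(b) Let $B$ be the ball. After an affine map, it is the unit ball, and then
$g_B(\bx)=g_B(\mathbf0)(1-\|\bx\|_2^2)^{1/2}$, with $g_B(\mathbf0)\le1$. The
average of $1-\|\bx\|_2^2$ over $B$ is $2/(d+2)$, so $\sigma(B)^2\le2/(d+2)$.
Because $s_Q\le s_B$ and $\vol(B)\le2\vol(Q)$, we have
$\sigma(Q)\le4\sigma(B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Every face of $Q$ has at most $m$ facets, so the barycentric subdivision of $Q$
has $T\le m^d$ simplices. Because $d<m$, we have
$(C_1d)^{d/2}T^{5/2}\le(Cm)^{3d}$, and Theorem \ref{thm:upper} gives the upper
bound. The minimum in Theorem \ref{thm:lower} is its first term when
$N\ge(d/\sigma(Q))^d$. By Proposition \ref{prop:sigma}(a), this holds when
$N\ge(Cd)^{3d/2}$, which gives the lower bound.

Now let $Q$ be a simplex. Then $c\le\sigma(Q)\le1$, by Proposition
\ref{prop:sigma}(a). So Theorem \ref{thm:lower} gives the lower bound for
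$N\ge d^d$. Theorem \ref{thm:upper}, with $T=1$, gives the upper bound for
$N\ge(C_1d)^{d/2}$. For smaller $N$, it follows from
$\rho(Q,N)\le1\le C_1dN^{-2/d}$.
\end{proof}

\subsection{Simplicial branching}

Given a simplex with vertices $\bv_0,\dots,\bv_d$ and a convex combination
$\bp=\sum_jt_j\bv_j$, \emph{branching at $\bp$} replaces the simplex by one
child for each $j$ with $t_j>0$. That child is obtained by substituting $\bp$
for $\bv_j$, and it has a fraction $t_j$ of the volume. This includes edge
bisection and the other radial subdivisions used in simplicial
branch-and-bound (see \cite{HT96}). We show that no rule for choosing the
branching points can match Theorem \ref{thm:main}.

\begin{theorem}\label{thm:branch}
Suppose that $Q$ is a $d$-simplex and $0<\epsilon<1/4$. There is a non-affine
piecewise-linear convex $f$ such that every dissection $\cJ$ obtained from $Q$
by repeated branching, with $r(f,\cJ)\le\epsilon$, satisfies
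\[
|\cJ|\ge\mathrm e^{-(d+1)}
\left(\frac{d+1}{\log(1/\epsilon)}\right)^{(1-2\epsilon)(d+1)}.
\]
\end{theorem}

\begin{proof}
Let $k:=d+1$ and $\tau:=\log(1/\epsilon)/k$. If $\tau>1/\mathrm e$, then the
claimed bound is at most one, so assume that $\tau\le1/\mathrm e$. We identify
each point of $Q$ with its vector of barycentric coordinates. Define
\[
\gamma(\bx):=\sum_{j=0}^d\min\{x_j,\tau\},\qquad f:=-\gamma,\qquad
\Ent(\bx):=\sum_{j=0}^dx_j\log(1/x_j).
\]
Because $\vol\{x_j>t\}=(1-t)^d$, we have
$\int_Q\gamma\,d\bx=1-(1-\tau)^k\ge1-\epsilon$. Also
$\mu_Q-f=\gamma-\tau\le1$. So $r(f,\cJ)\le\epsilon$ implies that
$\int_QI_\cJ\gamma\,d\bx\ge1-2\epsilon$.

If $x_j\le1/\mathrm e$, then $x_j\log(1/x_j)\ge\min\{x_j,\tau\}\log(1/\tau)$.
At most two coordinates exceed $1/\mathrm e$, and
$\tau\log(1/\tau)\le1/\mathrm e$. Hence $\Ent\ge\gamma\log(1/\tau)-1$. Let
$\Phi(J)$ be the sum of $\Ent$ over the vertices of $J$. We obtain
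\begin{equation}\label{eq:entropy}
\sum_{J\in\cJ}\vol(J)\,\Phi(J)=k\int_QI_\cJ\Ent\,d\bx
\ge k\big((1-2\epsilon)\log(1/\tau)-1\big).
\end{equation}

Before any branching, the left-hand side is zero. Branching on $J$ at
$\bp=\sum_jt_j\bv_j$ increases it by
\[
\vol(J)\Big(\Ent(\bp)-\sum_jt_j\Ent(\bv_j)\Big)\le\vol(J)\sum_jt_j\log(1/t_j),
\]
by the standard bound on the entropy of a mixture. The right-hand side is
exactly the increase in $\sum_J\vol(J)\log(1/\vol(J))$. This sum also starts at
zero, and it ends at a value of at most $\log|\cJ|$. So the left-hand side of
\eqref{eq:entropy} is at most $\log|\cJ|$, and the result follows.
\end{proof}

For fixed $\epsilon<1/4$ and $d\to\infty$, branching can therefore require
$d^{(1-2\epsilon-o(1))d}$ simplices. By Theorem \ref{thm:main}, a triangulation
with $(Cd/\epsilon)^{d/2}$ simplices achieves the same accuracy.

\section{Conclusions}\label{sec:conc}

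We analyzed the triangulated model proposed in \cite{XL22}, for all continuous
convex functions and all polytopes.
\begin{itemize}
\item For $N\ge(Cm)^{3d}$, the worst-case fraction of volume that remains is
$d\,\sigma(Q)^{-2}N^{-2/d}$, up to absolute constant factors.
\item In this range, polytopes with $O(d)$ facets behave like the simplex, and
no polytope is worse than the simplex by more than a factor of order $d$.
\item On a simplex, at a small fixed accuracy and in high dimension, branching
can require nearly the square of the number of simplices that suffice.
\end{itemize}

Several questions remain. We have not optimized the threshold on $N$, and below
it our bounds need not match. Even for the simplex, when $N<d^d$ we only know
that $\rho(Q,N)$ lies between $cN^{-1/d}$ and $\min\{1,CdN^{-2/d}\}$. We also
do not expect the dependence on $m$ in Proposition \ref{prop:sigma}(a) to be
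sharp. Finally, our triangulations are random. For use in a solver, it would be
valuable to have equally good ones with a compact description.

\end{document}
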